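# State Abstractions Are Hidden Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry group of a Markov decision process (MDP) gives rise to an MDP homomorphism, but a homomorphism need not come from a symmetry. We show that it does once the MDP is enlarged. For every homomorphism $\mathcal M\to\overline{\mathcal M}$ of standard Borel MDPs that admits a measurable lift, there are an MDP $\mathcal N$ and groups of symmetries $H\le G$ with $\mathcal M=\mathcal N/H$ and $\overline{\mathcal M}=\mathcal N/G$. The space $G/H$ can be chosen to carry an invariant probability measure exactly when the homomorphic policy gradient extends to every reward function. For a class of smooth noisy systems, $G$ can be a diffeomorphism group, and examples show that neither compact nor Polish groups suffice in general. For finite MDPs with rational data, a linear program decides whether $G$ can be finite. Among the abstractions for which it can, there is a coarsest one, computable in polynomial time.

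## 1 Introduction

A reinforcement learning problem can be made smaller by identifying states related by a symmetry, or by passing to the image of an MDP homomorphism. The first operation is a special case of the second (Ravindran and Barto, 2001). Building on Rezaei-Shoshtari et al. (2022), Panangaden et al. (2024) develop homomorphisms on continuous spaces, lift abstract policies, and prove a homomorphic policy gradient (HPG) theorem. They interpret their learned homomorphisms through symmetries of the environment, and they test whether these maps remain useful when the reward changes.

Their definition, however, mentions no group. We ask whether there is always a group behind it. A field extension or a covering of graphs may have too few automorphisms, and one repairs this by passing to a Galois closure. *Does an MDP homomorphism have a Galois closure, and what does its group say about policy optimization?*

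Consider an MDP with states $\{0,1\}$ and actions $\{0,1\}$. Action $a$ earns reward $a$ and resets the state to $1$ with probability $p_a$, and to $0$ otherwise. Merging the two states is always a homomorphism. It comes from a symmetry only if $p_0=p_1=1/2$. Now take $p_0=p_1=1/3$, and let $\mathcal N$ have three states, resampled uniformly at every step. The original MDP is $\mathcal N/\mathrm{Sym}(2)$ and its abstraction is $\mathcal N/\mathrm{Sym}(3)$. We call this a *hidden symmetry*.

Our contributions are as follows.

1. Every homomorphism that admits a measurable lift has a hidden symmetry (Theorem 6). The dynamics may be deterministic, and actions may be collapsed.
2. The hidden symmetry can be made measure-preserving if and only if the abstract MDP can evaluate lifted policies for every reward, including rewards that depend on discarded information (Theorem 9). We also bound the error when this fails.
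3. Diffeomorphism groups suffice for a class of smooth noisy systems (Theorem 10). Compact groups do not suffice for that class, and Polish groups do not suffice in general (Propositions 11 and 12).
4. We characterize the homomorphisms of finite MDPs that have a finite hidden group, and compute the coarsest one in polynomial time (Theorems 13 and 14).

In the example, a hidden symmetry exists for all $p_0,p_1$. It can be measure-preserving exactly when $p_0=p_1$, and finite exactly when this common value is a rational number in $(0,1)$.

Sections 2 and 3 cover earlier work and definitions. Sections 4 to 7 treat the four contributions in order. The standard results we use are stated as (T1)–(T5) in the appendix.

## 2 Related Work

**Symmetries and Homomorphisms.** Earlier work passes from a group to an abstraction. Ravindran and Barto (2001) do so for finite MDPs, and Welde et al. (2024) for free and proper Lie group actions. Mazouz et al. (2026) study the sample complexity of such quotients. Finding the symmetries of a finite MDP is as hard as graph isomorphism (Narayanamurthy and Ravindran, 2008). To our knowledge, the passage from an arbitrary homomorphism to a group has not been studied.

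**Common Covers.** Two finite connected graphs with a common cover have a finite one (Leighton, 1982). Markov processes with a common image can be coupled (Edalat, 1999; Crane et al., 2026), but the projections of those couplings need not be orbit maps. In Corollary 7 both projections are orbit maps. We borrow the term "hidden symmetry" from Rink and Sanders (2014), who explain coupled cell networks through semigroup symmetries of a larger network.

**Lumping and Dilation.** Diaconis et al. (2022) study Markov chains obtained by projecting a random walk to double cosets. Theorem 6 is a converse to this construction for controlled processes. Our equation (2) is the intertwining condition of Rogers and Pitman (1981), with actions added. The proof of Theorem 6 uses the classical idea of making a Markov transition invertible by storing its input in an auxiliary variable (see Kern et al., 1977). Quas (1991) and Jost et al. (2015) represent transitions by random smooth or continuous maps, and we follow the latter in using Moser's coupling.

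**Fractional Automorphisms.** Section 7 adapts fractional automorphisms of graphs (Tinhofer, 1986; Ramana et al., 1994). Those matrices are doubly stochastic. Ours preserve weights that are not known in advance.

## 3 Background

### 3.1 MDPs and Homomorphisms

All spaces are standard Borel. All maps and kernels are Borel, jointly in their parameters. We allow the available actions to depend on the state.

**Definition 1 (MDP and Homomorphism).** An MDP $\mathcal M$ consists of a state space $S$, a space $X$ of state-action pairs, a surjection $\sigma:X\to S$, a kernel $\tau$ from $X$ to $S$, a bounded reward $R:X\to\mathbb R$ and a discount $\gamma\in(0,1)$.

A homomorphism $\mathcal M\to\overline{\mathcal M}$ consists of surjections $f:S\to\bar S$ and $h:X\to\bar X$ such that $h$ maps the pairs at $s$ onto the pairs at $f(s)$, and
$$R=\bar R\circ h,\qquad f_*\tau(\cdot|\xi)=\bar\tau(\cdot|h\xi).$$

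In Panangaden et al. (2024), $X=S\times A$, $\bar X=\bar S\times\bar A$ and $h(s,a)=(f(s),g_s(a))$. We call this the *product form*. We omit their requirement that transitions be smooth in the action.

We write $x$ for abstract states and $b$ for abstract pairs. The fibres are
$$S_x=f^{-1}(x),\qquad X_b=h^{-1}(b),\qquad X_{s,b}=X_b\cap\sigma^{-1}(s).$$

### 3.2 Lifts

**Definition 2 (Lift).** A *lift* of $h$ consists of probability kernels $\lambda(\cdot|x)$ on $S_x$ and $\kappa(\cdot|s,b)$ on $X_{s,b}$, the latter defined whenever $f(s)=\sigma b$. We put
$$\Lambda(\cdot|b)=\int\lambda(ds|\sigma b)\,\kappa(\cdot|s,b).$$

The kernel $\lambda$ lifts initial states. The kernel $\kappa$ turns an abstract policy $\bar\pi$ into
$$\pi^\uparrow(\cdot|s)=\int\bar\pi(db|f(s))\,\kappa(\cdot|s,b),$$
which is a lifted policy in the sense of Panangaden et al.

*We assume throughout that $h$ has a lift.* By (T2), this is automatic in product form when $S$ and $A$ are $\sigma$-compact Polish spaces and $f$ and each $g_s$ are continuous.

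By (T3), there is a kernel $k(\cdot|\xi,x')$ concentrated on $S_{x'}$ such that
$$\tau(\cdot|\xi)=\int\bar\tau(dx'|h\xi)\,k(\cdot|\xi,x').\tag{1}$$
It describes the part of the transition that the abstraction discards. Where a disintegration is not concentrated on the required fibre, we replace it by the corresponding kernel of a lift.

A lift is *stationary* if
$$\Lambda\tau=\bar\tau\lambda\tag{2}$$
as kernels from $\bar X$ to $S$. In words, lifting and then taking a step gives the same law as taking an abstract step and then lifting. By uniqueness of disintegration, (2) says that for every $b$,
$$\lambda'_{b,x'}:=\int\Lambda(d\xi|b)\,k(\cdot|\xi,x')\quad\text{equals }\lambda(\cdot|x')\text{ for }\bar\tau(\cdot|b)\text{-almost every }x'.\tag{3}$$

## 4 Hidden Symmetries

A *Borel group* is a standard Borel space with Borel group operations. It acts on an MDP *by symmetries* if it acts on states and pairs, commutes with $\sigma$, preserves rewards, and satisfies $\tau(\cdot|g\xi)=g_*\tau(\cdot|\xi)$.

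**Definition 3 (Hidden Symmetry).** A hidden symmetry of $h$ consists of:

- an MDP $\mathcal N$ on which a Borel group $G$ acts by symmetries;
- a transitive $G$-space $Z$, with a point $z_0$ whose stabilizer is $H$;
- a homomorphism $q:\mathcal N\to\mathcal M$.

On both states and pairs, the fibres of $q$ must be the $H$-orbits, and the fibres of $h\circ q$ must be the $G$-orbits. The hidden symmetry is *measure-preserving* if $Z=G/H$ carries a $G$-invariant probability measure.

These conditions hold at every point, with no exceptional null sets.

### 4.1 A Coset Construction

All our existence results use one construction. A state of $\mathcal N$ describes a population of copies of $\mathcal M$, labelled by $Z$, that share an abstract state. The group relabels the copies, and $q$ observes the copy labelled $z_0$.

**Lemma 4 (Coset Construction).** *Let a Borel group $G$ act transitively on $Z$. Suppose the following are given, measurably in their indices.*

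*(a) Subgroups $L_x\le G$ and compact metrizable subgroups $K_b\le L_{\sigma b}$, such that the quotients $\{(x,L_xw)\}$ of $\bar S\times G$ and $\{(b,K_bw)\}$ of $\bar X\times G$ are standard Borel.*

*(b) Surjections $p_x:Z\to S_x$ and $p_b:Z\to X_b$, whose fibres are the orbits of $L_x$ and $K_b$ respectively, with $\sigma\circ p_b=p_{\sigma b}$.*

*(c) Probability measures $\mu_{b,x'}$ on $G$ such that, for every $b$, for $\bar\tau(\cdot|b)$-almost every $x'$, and for every $z$,*
$$p_{x'}(\varphi\theta z)\sim k(\cdot|p_b(z),x'),$$
*where $\varphi\sim\mu_{b,x'}$ and $\theta$ is an independent Haar-distributed element of $K_b$.*

*Then $h$ has a hidden symmetry with this $G$ and $Z$.*

**Proof.** The states of $\mathcal N$ are the $(x,L_xw)$ and its pairs are the $(b,K_bw)$. The pair $(b,K_bw)$ lies at the state $(\sigma b,L_{\sigma b}w)$ and has reward $\bar R(b)$. From this pair, draw $x'\sim\bar\tau(\cdot|b)$, draw $\varphi$ and $\theta$ as in (c), and move to
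$$(x',L_{x'}\varphi\theta w).$$
By invariance of Haar measure, this law does not depend on the representative $w$. Let $g\in G$ act by $w\mapsto wg^{-1}$. Left and right multiplication commute, so this is an action by symmetries.

Fix $z_0\in Z$ with stabilizer $H$, and define
$$q(x,L_xw)=p_x(wz_0),\qquad q(b,K_bw)=p_b(wz_0).$$
By (b) and transitivity, these maps are well defined and surjective, and they commute with $\sigma$. They preserve rewards. They preserve transitions by (c) and (1). The fibres of $h\circ q$ are the sets with fixed $x$ or fixed $b$, which are the $G$-orbits.

Next, $p_x(w'z_0)=p_x(wz_0)$ holds exactly when $w'z_0\in L_xwz_0$, that is, when $w'\in L_xwH$. The same argument applies to pairs. Hence the fibres of $q$ are the $H$-orbits.

Finally, let $y$ be a state of $\mathcal N$ and $\xi$ a pair at $q(y)$. Any preimage of $\xi$ lies at a state in the $H$-orbit of $y$. Translating it by an element of $H$ gives a preimage at $y$. So $q$ maps the pairs at $y$ onto the pairs at $q(y)$. ∎

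### 4.2 Existence

Let $\mathbb T=[0,1)$ be the circle group, with Lebesgue measure $m$. We need a measure isomorphism theorem that has parameters and omits no points. Results of this kind go back to Mauldin (1979), and we include a proof.

**Lemma 5 (Exact Coding).** *Let $Y_p$ be the sections of a Borel subset of $P\times Y$, and let $\nu_p$ be a probability kernel with $\nu_p(Y_p)=1$. There are bijections $Y_p\times\mathbb T\to\mathbb T$, jointly Borel in both directions, that carry $\nu_p\otimes m$ to $m$.*

**Proof.** Identify $Y\times\mathbb T$ with $[0,1]$ by (T1). The measure $\nu_p\otimes m$ has no atoms. Its quantile function $Q_p$ is therefore injective on $(0,1)$. It is also jointly Borel and carries $m$ to $\nu_p\otimes m$. Fix a null Cantor set $C\subset(0,1)$ and put
$$D_p=\{t\in(0,1)\setminus C:\ Q_p(t)\in Y_p\times(\mathbb T\setminus C)\}.$$
Then $m(D_p)=1$, and $Q_p$ is a measure-preserving bijection from $D_p$ to its image.

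It remains to match the null sets $\mathbb T\setminus D_p$ and $(Y_p\times\mathbb T)\setminus Q_p(D_p)$. By (T2), choose $y_p\in Y_p$ measurably. The first null set contains $C$ and the second contains $\{y_p\}\times C$. Since $[0,1]$ is Borel isomorphic to $C$, each injects into the other, measurably in $p$. The Schröder–Bernstein construction in (T1) gives the required bijection. ∎

**Theorem 6 (Existence of Hidden Symmetries).** *Every homomorphism with a lift has a hidden symmetry. If the lift is stationary, the hidden symmetry can be chosen measure-preserving.*

**Proof.** We take $Z=\mathbb T$ and build the data of Lemma 4.

*Step 1: fibres as orbits.* Apply Lemma 5 to $\lambda$ and $\kappa$, obtaining bijections
$$\alpha_x:S_x\times\mathbb T\to Z,\qquad\beta_{s,b}:X_{s,b}\times\mathbb T\to\mathbb T.$$
Then
$$\alpha_b(\xi,t)=\alpha_{\sigma b}\big(\sigma\xi,\ \beta_{\sigma\xi,b}(\xi,t)\big)$$
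is a bijection $X_b\times\mathbb T\to Z$ that carries $\Lambda(\cdot|b)\otimes m$ to $m$.

Let $p_x$ and $p_b$ be the first coordinates of $\alpha_x^{-1}$ and $\alpha_b^{-1}$. By construction, $\sigma\circ p_b=p_{\sigma b}$. Rotating the second coordinate defines circle actions $T_x$ and $T_b$ on $Z$. They preserve $m$, and their orbits are the fibres of $p_x$ and $p_b$.

*Step 2: transitions as bijections.* Fix $b$ and $x'$. Disintegrate the joint law of the current pair and the next state in the reverse direction:
$$\Lambda(d\xi|b)\,k(ds'|\xi,x')=\lambda'_{b,x'}(ds')\,k^*(d\xi|b,s').$$
Define a bijection $\Psi_{b,x'}$ as a composite
$$X_b\times\mathbb T\longrightarrow X_b\times S_{x'}\times\mathbb T\longrightarrow S_{x'}\times\mathbb T.$$
The first map keeps $\xi$ fixed and applies the inverse of the coding $S_{x'}\times\mathbb T\to\mathbb T$ given by Lemma 5 for $k(\cdot|\xi,x')$. The second keeps $s'$ fixed and applies the coding $X_b\times\mathbb T\to\mathbb T$ for $k^*(\cdot|b,s')$. Two properties follow.

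- For every $\xi$, if $t\sim m$, then the first coordinate of $\Psi_{b,x'}(\xi,t)$ has law $k(\cdot|\xi,x')$.
- The map $\Psi_{b,x'}$ carries $\Lambda(\cdot|b)\otimes m$ to $\lambda'_{b,x'}\otimes m$.

Set $\varphi_{b,x'}=\alpha_{x'}\Psi_{b,x'}\alpha_b^{-1}$, a bijection of $Z$. The first property gives condition (c) for the point mass at $\varphi_{b,x'}$ and the circle $T_b$. The second gives
$$(\varphi_{b,x'})_*m=(\alpha_{x'})_*(\lambda'_{b,x'}\otimes m).\tag{4}$$

*Step 3: the group.* Let $G$ be the free product of the following groups:

- one circle for each $x$ and for each $b$, acting by $T_x$ and $T_b$;
- one infinite cyclic group for each $(b,x')$, with generator acting by $\varphi_{b,x'}$;
- one further circle, acting on $Z$ by rotation.

Elements of $G$ are reduced words in a standard Borel alphabet. Multiplication, inversion and the action on $Z$ are Borel. The last circle makes the action transitive.

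Let $K_b$ be the circle indexed by $b$. Let $L_x$ be generated by the circle indexed by $x$ and the $K_b$ with $\sigma b=x$. All these circles preserve $p_x$, and $T_x$ is transitive on its fibres. Hence (b) holds.

Each of these subgroups is generated by a family of free factors. Deleting the longest initial segment of a reduced word that lies in those factors gives a Borel choice of coset representative. Hence (a) holds, and Lemma 4 proves the first claim.

Now suppose the lift is stationary. Replace $\varphi_{b,x'}$ by the identity on the Borel set where $\lambda'_{b,x'}\ne\lambda(\cdot|x')$. By (3), condition (c) still holds. By (4), every generator of $G$ now preserves $m$. ∎

If $\overline{\mathcal M}$ is in product form, $\mathcal N$ can be put in product form too. Fix an abstract action $\bar a$ and use the coset representatives above. The pairs at $(x,L_xw)$ contain the copy of $\mathbb T$ formed by the cosets $K_{(x,\bar a)}\theta w$, with $\theta$ in the circle indexed by $x$. Schröder–Bernstein then identifies every action set with $\mathbb T$.

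**Corollary 7 (Common Symmetric Cover).** *If $\mathcal M_1$ and $\mathcal M_2$ map onto the same MDP by homomorphisms with lifts, then they are quotients of a single MDP by groups of symmetries.*

**Proof.** Apply Theorem 6 to each, and take the fibre product of $\mathcal N_1$ and $\mathcal N_2$ over the common image. Its transitions draw one $x'$ and then make the two remaining moves independently. The group $G_1\times G_2$ acts by symmetries. The quotients by $H_1\times G_2$ and $G_1\times H_2$ are $\mathcal M_1$ and $\mathcal M_2$. ∎

## 5 Homomorphic Policy Gradient for New Rewards

The HPG theorem concerns rewards that factor through $h$. We now allow an arbitrary bounded reward $r:X\to\mathbb R$. In this section, both MDPs are in product form and $\bar A$ has at least two elements.

### 5.1 The Transfer Error

Fix a lift. For a possibly time-dependent abstract Markov policy $\bar\pi$, let
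$$J_r^{\bar\pi}(x)=\int\lambda(ds|x)\,V_r^{\pi^\uparrow}(s),$$
where $V_r^{\pi^\uparrow}$ is the discounted value in $\mathcal M$ for the reward $r$. We measure how well some bounded abstract reward $\bar r$ can reproduce these values:
$$\varepsilon=\sup_{\|r\|_\infty\le1}\ \inf_{\bar r}\ \sup_{\bar\pi,x}\big|J_r^{\bar\pi}(x)-\bar V_{\bar r}^{\bar\pi}(x)\big|.$$
Also put
$$\Delta=\Lambda\tau-\bar\tau\lambda,\qquad\delta=\sup_b\|\Delta(\cdot|b)\|,$$
where $\|\nu\|=\sup_{|v|\le1}|\int v\,d\nu|$.

**Proposition 8 (Transfer Error).** *Every lift satisfies*
$$\frac{\gamma\delta}{2(1+\gamma)^2}\le\varepsilon\le\frac{\gamma\delta}{(1-\gamma)^2}.$$
*The choice $\bar r=\Lambda r$ satisfies the upper bound. If the abstract transitions have no atoms, both bounds hold with only stationary policies in the definition of $\varepsilon$.*

**Proof.** Write $\bar\pi^+$ for $\bar\pi$ shifted by one step, $V^+$ for the value of its lift, and $e^{\bar\pi}=J_r^{\bar\pi}-\bar V_{\bar r}^{\bar\pi}$. Subtracting the two Bellman equations gives
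$$e^{\bar\pi}(x)=\int\bar\pi_0(db|x)\,\big[\Lambda r-\bar r+\gamma\bar\tau e^{\bar\pi^+}+\gamma\Delta V^+\big](b).\tag{5}$$
For $\bar r=\Lambda r$, the quantity $E=\sup_{\bar\pi}\|e^{\bar\pi}\|_\infty$ therefore satisfies $E\le\gamma E+\gamma\delta/(1-\gamma)$. This proves the upper bound.

For the lower bound, fix $b=(x,\bar a)$, a function $v$ on $S$ with $|v|\le1$, and distinct abstract actions $\bar a_1,\bar a_2$. Let $P_1$ be the transition operator of the lift of the constant policy $\bar a_1$. Define
$$r(s,a)=\mathbf 1[g_s(a)=\bar a_1]\,\frac{v(s)-\gamma P_1v(s)}{1+\gamma}.$$
Then $|r|\le1$. The lifts of the constant policies $\bar a_1$ and $\bar a_2$ have values $v/(1+\gamma)$ and $0$.

Let $\bar r$ be any abstract reward, with worst-case error $E$. Apply (5) to the two policies that play $\bar a$ once and $\bar a_i$ afterwards, and subtract. The term $\Lambda r-\bar r$ cancels, leaving
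$$\frac{\gamma\,|\Delta v(b)|}{1+\gamma}\le2E+2\gamma E.$$
Taking suprema over $b$ and $v$ proves the lower bound.

If there are no atoms, the abstract process almost surely never returns to $x$. Starting from $x$, the two test policies then agree with the stationary policies that play $\bar a$ at $x$ and $\bar a_i$ elsewhere. ∎

### 5.2 Transfer and Invariant Measures

**Theorem 9 (Transfer Equivalence).** *The following are equivalent.*

1. *The homomorphism has a measure-preserving hidden symmetry.*
2. *It has a stationary lift.*
3. *It has a lift such that every bounded reward $r$ admits a bounded abstract reward $\bar r$ with $J_r^{\bar\pi}=\bar V_{\bar r}^{\bar\pi}$ for all $\bar\pi$.*

*The equivalence of 1 and 2 holds without the additional assumptions of this section.*

**Proof.** Proposition 8 shows that 2 and 3 are equivalent, and Theorem 6 shows that 2 implies 1.

Assume 1, and let $\nu$ be the invariant probability measure on $Z$. For a state or pair $\eta$ of $\mathcal N$, define
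$$\mathrm{ev}_\eta(gz_0)=q(g^{-1}\eta).$$
This is well defined because $q$ is $H$-invariant. It is jointly Borel by (T1), and it maps $Z$ onto the fibre over the abstract image of $\eta$.

Since $\mathrm{ev}_{g\eta}(z)=\mathrm{ev}_\eta(g^{-1}z)$, the measure $(\mathrm{ev}_\eta)_*\nu$ depends only on the $G$-orbit of $\eta$. It therefore defines Borel kernels $\lambda(\cdot|x)$ for states and $\Lambda(\cdot|b)$ for pairs. The identity $\sigma\circ\mathrm{ev}_\eta=\mathrm{ev}_{\sigma\eta}$ gives $\sigma_*\Lambda(\cdot|b)=\lambda(\cdot|\sigma b)$. Disintegrating along $\sigma$ supplies $\kappa$.

Let $\eta$ be a pair over $b$, and let $y'$ be the random next state in $\mathcal N$. Because $G$ acts by symmetries and $q$ is a homomorphism,
$$\mathrm{ev}_{y'}(z)\sim\tau(\cdot|\mathrm{ev}_\eta(z))\qquad\text{for every }z.$$
Now draw $z\sim\nu$ independently. The left side has law $\bar\tau\lambda(\cdot|b)$, and the right side averages to $\Lambda\tau(\cdot|b)$. This is (2). ∎

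Under these conditions, $J_r^{\bar\pi_\theta}=\bar V_{\Lambda r}^{\bar\pi_\theta}$ for every parameterized policy. The abstract policy gradient with reward $\Lambda r$ is thus the exact gradient for the lifted policy, whatever $r$ is.

The converse also holds at the level of gradients. Suppose the derivatives of $J_r^{\bar\pi}(x)$ and $\bar V_{\bar r}^{\bar\pi}(x)$ agree along all line segments of policies. Their difference is then a function $c(x)$ that does not depend on the policy. Adding the shaping reward $c\circ\sigma-\gamma\bar\tau c$ (Ng et al., 1999) removes it. So exact gradients for every $r$ imply condition 3.

For a general lift, (4) gives
$$\int\bar\tau(dx'|b)\,\big\|(\varphi_{b,x'})_*m-m\big\|=\|\Delta(\cdot|b)\|.$$
Up to factors depending on $\gamma$, the transfer error is therefore the largest expected distortion of $m$ in one step of our construction.

## 6 Comparing Classes of Groups

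### 6.1 Diffeomorphism Groups

Let $\Gamma_1,\Gamma_2$ be compact connected Lie groups with bi-invariant metrics. Let $F_i$ be the orbit space of a compact group $I_i$ of isometries of $\Gamma_i$. Such spaces include points, tori, spheres, rotation groups and boxes. We take densities on $F_i$ with respect to the image of Haar measure, and call them smooth if their pullbacks are smooth.

**Theorem 10 (Smooth Hidden Symmetries).** *Suppose that, up to isomorphism, $S=\bar S\times F_1$, $A=\bar A\times F_2$ and $h$ is the projection. Suppose that for each $(b,x')$, the kernel $k$ has a positive density $\rho(u,v;u')$ that is smooth on $\Gamma_1\times\Gamma_2\times\Gamma_1$. Then $h$ has a hidden symmetry with*
$$Z=\Gamma_1\times\Gamma_2\times\Gamma_1,\qquad G=\mathrm{Diff}(Z).$$
*If there is a stationary lift whose densities are positive and smooth in $(u,v)$, then $G$ can be the group of volume-preserving diffeomorphisms.*

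**Proof.** In either case $G$ is Polish, and it is transitive because it contains the translations. Put
$$p_b(u,v,t)=([u],[v]),\qquad p_x(u,v,t)=[u].$$
Let $K_b=I_1\times I_2\times\Gamma_1$, where the last factor translates $t$. Let $L_x$ be the closed subgroup of $G$ that preserves $p_x$. It contains $K_b$ and the translations of $v$, so it is transitive on the fibres of $p_x$. Neither subgroup depends on its index. Conditions (a) and (b) of Lemma 4 follow.

By (T4), there are diffeomorphisms $\psi_{u,v}$ of $\Gamma_1$, smooth in $(u,v)$, that carry Haar measure to the density $\rho(u,v;\cdot)$. Define
$$\varphi_{b,x'}(u,v,t)=(\psi_{u,v}(t),v,u).$$
This is a diffeomorphism, with inverse $(u',v,u)\mapsto(u,v,\psi_{u,v}^{-1}(u'))$. It is Borel in $(b,x')$ by the continuity in (T4). A Haar element of $K_b$ makes $t$ uniform and leaves $\rho(u,v;\cdot)$ unchanged, so (c) holds. This proves the first claim.

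For the second, use (T4) to change the coordinate $u$, and then the coordinate $v$ for each $u$, so that $\lambda$ and $\kappa$ become uniform. These changes respect $I_1$ and $I_2$, and $\rho$ remains smooth and positive. For almost every $x'$, equation (3) now gives
$$\int\rho(u,v;u')\,du\,dv=1\qquad\text{for all }u'.$$
The map $\varphi_{b,x'}$ carries volume to the density $\rho(u,v;u')$ in the coordinates $(u',v,u)$. For each $u'$, follow it by the inverse Moser map for this density in $(v,u)$. The composite preserves volume and has the same first coordinate. For the exceptional $x'$, use the identity. ∎

### 6.2 Two Obstructions

Regard a Markov chain with transition operator $P$ as an MDP with one action and zero reward, and map it to a point.

Suppose this map has a hidden symmetry. Fix a pair of $\mathcal N$ at a state $y_0$. By (T3), its next state can be written as $g'y_0$, where $g'$ has some law $\mu$ on $G$. Put $Q(g)=q(gy_0)$. Then
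$$Q(gg')\sim P(Q(g),\cdot)\qquad\text{for every }g\in G.\tag{6}$$
The fibres of $Q$ are the double cosets $HgG_{y_0}$, where $G_{y_0}$ is the stabilizer of $y_0$.

**Proposition 11 (Compact Groups Do Not Suffice).** *Consider the chain $s'=2s+\omega\pmod1$, with nondegenerate Gaussian noise $\omega$. It has a hidden symmetry by area-preserving diffeomorphisms of the torus, but none with $G$ compact metrizable.*

**Proof.** Lebesgue measure is stationary, so the first claim follows from Theorem 10. It is the only stationary law, because the transition density is bounded below.

Suppose $G$ is compact. By (6), $Q$ carries Haar measure to a stationary law, hence to $m$. The isometry $v\mapsto v\circ Q$ embeds $L^2(m)$ in $L^2(G)$ and turns $P$ into an average of right translations. The projections in (T5) commute with this average. They also preserve the functions that are constant on double cosets. Thus $L^2(m)$ is spanned by finite-dimensional $P$-invariant subspaces. Removing means commutes with $P$, so $P$ has a nonzero eigenfunction of mean zero.

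However, $Pe^{2\pi ins}=c_ne^{4\pi ins}$ with $c_n\ne0$. Hence $P$ is injective, and the eigenvalue is nonzero. The eigenfunction then lies in the range of every $P^j$, so its Fourier support lies in $\bigcap_j2^j\mathbb Z=\{0\}$. This is a contradiction. ∎

**Proposition 12 (Polish Groups Do Not Suffice).** *Consider the chain $s'=s+\omega$ on $[0,\infty)$, where $\omega$ has a smooth density supported in $[1,2]$. It has no hidden symmetry with $G$ Polish.*

**Proof.** We construct a trajectory with an infinite past, using an infinite product as in Christensen (1972). Let $d$ be a complete compatible metric on $G$, and fix $a$ in the support of $\mu$.

By continuity and inner regularity, we can successively choose compact sets $C_n$ of positive $\mu$-measure, so close to $a$ that
$$d\big(a^{-n}gw,\ a^{-(n-1)}w\big)\le2^{-n}\qquad\text{for }g\in C_n,\ w\in C_{n-1}\cdots C_1.$$
Draw $g_n$ independently from $\mu$ conditioned on $C_n$. Then $w_0=\lim_na^{-n}g_n\cdots g_1$ exists, and so does
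$$w_j=w_0(g_j\cdots g_1)^{-1}=\lim_na^{-n}g_n\cdots g_{j+1}.$$
We have $w_{j-1}=w_jg_j$. Here $g_j$ is independent of $w_j$, and its law is absolutely continuous with respect to $\mu$. By (6), $Q(w_{j-1})\ge Q(w_j)+1$ almost surely. Hence $Q(w_0)\ge j$ for every $j$, which is impossible. ∎

Theorem 6 therefore becomes false if "Borel group" is replaced by "Polish group".

## 7 Finite MDPs and an Algorithm

For finite MDPs, a stationary lift amounts to probability vectors $\lambda(\cdot|x)$ on $S_x$ and $\Lambda(\cdot|b)$ on $X_b$ that satisfy the linear equations
$$\sigma_*\Lambda(\cdot|b)=\lambda(\cdot|\sigma b),\qquad\Lambda\tau=\bar\tau\lambda.\tag{7}$$
Call a solution *positive* if $\Lambda(\xi|h\xi)>0$ for every $\xi$.

**Theorem 13 (Finite Hidden Symmetries).** *A homomorphism of finite MDPs has a hidden symmetry with $G$ finite and $[G:H]=n$ if and only if (7) has a positive solution with entries in $\frac1n\mathbb Z$. If $\tau$ is rational, a finite hidden group exists if and only if (7) has a positive solution.*

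**Proof.** For necessity, apply the proof of Theorem 9 to the uniform measure on $Z$. The entries are multiples of $1/n$. They are positive because $\mathrm{ev}_\eta$ is onto its fibre.

For sufficiency, let $Z=\{1,\dots,n\}$ and $G=\mathrm{Sym}(n)$. Choose $p_x$ with fibre sizes $n\lambda(s|x)$. Refine it to $p_b$ with fibre sizes $n\Lambda(\xi|b)$. Let $L_x$ and $K_b$ consist of all permutations that preserve these maps.

If $\bar\tau(x'|b)>0$, the matrix with entries $n\Lambda(\xi|b)k(s'|\xi,x')$ has integer row sums $n\Lambda(\xi|b)$. By (3), it has integer column sums $n\lambda(s'|x')$. Transportation polytopes with integer margins have integer vertices. The matrix is therefore the mean of a random nonnegative integer matrix $B$ with the same margins.

Choose a permutation $\varphi$ that sends $B_{\xi,s'}$ points of $p_b^{-1}(\xi)$ into $p_{x'}^{-1}(s')$. Since $\theta z$ is uniform in its $p_b$-fibre, condition (c) of Lemma 4 holds.

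Finally, a rational linear system with a positive solution has a positive rational solution. ∎

Different homomorphisms of one MDP may need different weights in (7). Nevertheless, those with finite hidden groups can all be combined. The resulting image may have state-dependent action sets.

Let $\Sigma$ be the $X\times S$ zero-one matrix of $\sigma$. A *fractional symmetry* is a pair of stochastic matrices, $U$ on $S$ and $W$ on $X$, such that
$$W\Sigma=\Sigma U,\qquad W\tau=\tau U,\qquad W(\xi,\xi')=0\text{ if }R(\xi)\ne R(\xi').\tag{8}$$
We view the support of $W$ as a directed graph on $X$.

> **Algorithm 1: Coarsest abstraction with a finite hidden group**
>
> 1. Set $E=\{(\xi,\xi'):R(\xi)=R(\xi')\}$.
> 2. For each arc of $E$, maximize the corresponding entry of $W$ subject to (8) and $\operatorname{supp}W\subseteq E$. Let $E'$ contain the arcs with a positive maximum.
> 3. Replace $E$ by the arcs of $E'$ that lie on directed cycles of $E'$, counting loops. If $E$ changed, return to step 2.
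> 4. Output the strongly connected components of $E$ as abstract pairs, and their images under $\sigma$ as abstract states.

**Theorem 14 (Coarsest Abstraction).** *For a finite MDP with rational data, Algorithm 1 runs in polynomial time and returns a homomorphism $h^*$ with a finite hidden group. Every identification made by any homomorphism with a finite hidden group is also made by $h^*$.*

**Proof.** Call a fractional symmetry *recurrent* if every arc in the support of $W$ lies on a cycle. Equivalently, $W$ has no transient states.

A homomorphism with a positive stationary lift gives a recurrent fractional symmetry
$$W(\xi,\cdot)=\Lambda(\cdot|h\xi),\qquad U(s,\cdot)=\lambda(\cdot|f(s)).$$
Indeed, (8) follows from (7), and the support of $W$ is the relation $h\xi=h\xi'$.

Conversely, let $(U,W)$ be recurrent. Then $W$ has a strictly positive stationary vector $d$. By (8), $d\Sigma$ is a strictly positive stationary vector for $U$, so $U$ has no transient states either. Let $h$ and $f$ be the maps to the communicating classes of $W$ and $U$. The Cesàro limits of their powers have rows $\Lambda(\cdot|h\xi)$ and $\lambda(\cdot|f(s))$, the positive stationary laws of those classes. The first two equations of (8) pass to these limits and give
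$$\sigma_*\Lambda(\cdot|h\xi)=\lambda(\cdot|f(\sigma\xi)),\qquad\Lambda\tau(\cdot|h\xi)=\sum_{x'}\tau(S_{x'}|\xi)\,\lambda(\cdot|x').$$
Comparing supports in the first equation shows that $\sigma$ maps each class of pairs onto a class of states. This is the required surjectivity on actions. Pushing the second equation forward by $f$ shows that $\tau(S_{x'}|\xi)$ depends only on $h\xi$. Rewards are constant on classes by (8). Thus $h$ is a homomorphism, and the two equations are (7). By Theorem 13, it has a finite hidden group.

Throughout the algorithm, $E$ contains the support of every recurrent fractional symmetry, because neither step 2 nor step 3 can remove an arc of such a support. In particular, the identity remains feasible. Every round except the last removes an arc, so the algorithm solves $O(|X|^4)$ linear programs of polynomial size.

At termination, the average of the maximizers in step 2 has support exactly $E$ and is recurrent. It therefore defines a homomorphism $h^*$ with a finite hidden group. Its support contains the relation $h\xi=h\xi'$ for every other such homomorphism $h$. This proves the claim for pairs, and surjectivity on actions gives it for states. ∎

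## 8 Conclusion

An MDP homomorphism with a measurable lift is the passage from a smaller to a larger symmetry quotient of one MDP. Whether the groups can be chosen so that $G/H$ has an invariant probability measure decides whether the abstraction gives exact policy gradients for all rewards. For finite MDPs with rational data, the coarsest abstraction explained by a finite hidden group can be computed efficiently.

The cover in Theorem 6 is only measurable, and we do not claim that its transitions are smooth in the action. For continuous MDPs we have given an obstruction to compact groups, but no characterization. Determining when the hidden group can be compact, or a finite-dimensional Lie group, remains open.

## Appendix A. Mathematical Tools

**(T1) Borel maps** (Kechris, 1995, §§14–15). Uncountable standard Borel spaces are isomorphic. A Borel injection has a Borel image and a Borel inverse. If $p$ is a Borel surjection and $u\circ p$ is Borel, then $u$ is Borel. Borel injections in both directions give a Borel bijection, assembled from one injection and the inverse of the other. This bijection preserves any parameter that both injections preserve.

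**(T2) Selection** (Kechris, 1995, 18.7 and 18.18). A Borel subset of a product of Polish spaces contains the graph of a Borel map if all its sections are nonempty and $\sigma$-compact. The same holds if all its sections have positive measure under a Borel probability kernel.

**(T3) Measures.** A Borel family of probability measures has a jointly Borel disintegration along any Borel map, unique almost everywhere for each parameter (Kallenberg, 2017, Chapter 1). Every probability measure on the target of a Borel surjection is the image of one on its domain (Varadarajan, 1963, Lemma 2.2).

**(T4) Moser's coupling** (Moser, 1965). Let $\rho$ be a smooth positive probability density on a closed connected Riemannian manifold with normalized volume $m$. Solve $\operatorname{div}\nabla u=1-\rho$. The time-one flow of $\nabla u/(1-t+t\rho)$ is a diffeomorphism that carries $m$ to $\rho m$. By this formula and elliptic regularity, it is continuous in $\rho$ for the $C^\infty$ topology and smooth in smooth parameters. It commutes with every isometry that preserves $\rho$.

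**(T5) Peter–Weyl theorem.** For a compact metrizable group, convolution with each suitably normalized irreducible character is a finite-rank orthogonal projection of $L^2(G)$ onto a space of continuous functions. These projections commute with left and right translations and sum to the identity.
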